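# Graphical Fermat's Principle beyond Triangle-Free Graphs: A Sharp Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of a graph on $d$ vertices from noisy pairwise distances that increase along geodesics. Lu and Liu (2015) stated a consistency theorem for triangle-free graphs under a global gap condition. We show that their algorithm can fail on every connected non-bipartite graph, and we replace the theorem by a stronger one. Our algorithm allows cliques of any size and needs a gap $\delta$ only on paths with two edges. If the estimation errors have tails $C_1\exp(-C_2r_n\epsilon^2)$, it recovers the graph once $C_2r_n\delta^2-32\log d\to\infty$. A construction based on Ruzsa–Szemerédi graphs shows that no procedure can improve the constant $32$. We apply the result to discrete and nonparametric models. For the latter, $O(\delta^{-2}\log d)$ samples suffice, and this order is necessary even for triangle-free graphs.

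## 1 Introduction

Let $\boldsymbol X=(X_1,\ldots,X_d)^T$ have conditional independence graph $G=(V,E)$. A common way to learn $G$ from $n$ samples is to estimate a distance $D_{ij}$ for each pair of variables, such as the negative mutual information, and then to read the graph from the estimated matrix $\widehat D$. Only bivariate marginals are involved, so the approach remains feasible in nonparametric models.

For trees, the second step is a minimum spanning tree computation (Chow and Liu, 1968; Liu et al., 2011). Its sample size is governed by the gap between an edge and the pairs whose path contains it (Nikolakakis et al., 2019). Distances that increase along a cycle or a tree are also studied in seriation (Armstrong et al., 2021; Asenjo et al., 2026). For loopy graphs, the ARACNE algorithm of Margolin et al. (2006) deletes the weakest pair of every triple. Its exactness theorem is noiseless and assumes that no true edge is deleted in this way. Ising models can be learned without any monotonicity assumption (Bresler, 2015; Klivans and Meka, 2017), but those guarantees are parametric and deteriorate at least exponentially in the total interaction strength at a vertex.

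The closest work is Lu and Liu (2015). Their *graphical Fermat's principle* requires $D$ to increase along geodesics. Their Theorem 3.6 asserts that a greedy algorithm, MTG, is consistent under this principle and three further conditions: $G$ is triangle-free, $\widehat D$ has sub-Gaussian errors, and any two distances whose order affects the output are well separated. We know of no stronger result for loopy graphs under this principle.

In this paper, we keep their concentration hypothesis and improve the theorem in four ways.

First, we correct it. A five-variable Ising model satisfies all its hypotheses, yet MTG fails with probability tending to one. Our algorithm handles every triangle-free graph.

Second, we remove the triangle-free assumption. Call $D_{ij}-\max(D_{iv},D_{vj})$ the *excess* of a path $i,v,j$. We require the excess to be at least $\gamma$ when $i,j$ are nonadjacent, and at most some $\beta<\gamma$ when they are adjacent. The second requirement is vacuous for triangle-free graphs, and recovery is impossible in general if $\beta\ge\gamma$. The Fermat inequalities themselves may be violated by up to $\beta$.

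Third, the only gap we use is $\delta=\gamma-\beta$. It can be exponentially larger than the gap of Lu and Liu. For a simple Markov chain, their condition requires at least order $2^d$ samples, while ours requires order $\log d$.

Fourth, we find the exact threshold for this problem, $C_2r_n\delta^2=32\log d$, and attain it in time $O(d^2\log d+d|E|)$.

### 1.1 Paper Organization

Section 2 defines the class of metrics and compares it with the earlier assumptions. Section 3 presents the algorithm, the main theorem and its converse. Section 4 treats discrete and nonparametric models, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Preliminaries and Notations

A *graph metric* is a family of real numbers $D_{ij}$ indexed by unordered pairs of distinct vertices. No sign condition or triangle inequality is imposed. A *wedge* of $G$ is a triple $(i,v,j)$ of distinct vertices with $iv,vj\in E$. It is *closed* if $ij\in E$ and *open* otherwise. The excess of a triple is
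$$x_D(i,v,j)=D_{ij}-\max(D_{iv},D_{vj}).$$
A path is *induced* if its nonconsecutive vertices are nonadjacent. We write $\mathrm{Path}(i,j)$ for the set of edges lying on at least one geodesic from $i$ to $j$.

### 2.1 Fermat Metrics with a Local Gap

**Definition 2.1** (Lu and Liu, 2015). A graph metric $D$ is a *Fermat metric* for a connected graph $G$ if $\mathrm{Path}(u,v)\subsetneq\mathrm{Path}(i,j)$ implies $D_{uv}<D_{ij}$.

Our version is quantitative. To include disconnected graphs, it uses a known level $\lambda\in\mathbb R\cup\{\infty\}$, to be thought of as the distance between independent variables. For the negative mutual information we take $\lambda=0$.

**Definition 2.2.** Let $\beta\ge0$ and $\gamma>0$. A graph metric $D$ is *$(\beta,\gamma)$-Fermat* for $G$ if the following hold.

- **(F1)** Every closed wedge has excess at most $\beta$.
- **(F2)** Every open wedge has excess at least $\gamma$, and every edge $ij$ has $D_{ij}\le\lambda-\gamma$.
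- **(F3)** Every nonadjacent pair $ij$ with $D_{ij}<\lambda-\beta$ is joined by an induced path $v_0,\ldots,v_m$ such that
$$D_{v_bv_c}\le D_{v_av_e}+\beta\qquad\text{whenever } 0\le a\le b<c\le e\le m.$$

Condition (F3) asks for one nearly monotone path and involves no gap.

**Proposition 2.3.** Let $D$ be a Fermat metric for a connected graph, and take $\lambda=\infty$. Then every open wedge has positive excess, and (F3) holds with $\beta=0$. In particular, if the graph is triangle-free and $d\ge3$, then $D$ is $(0,\gamma)$-Fermat, where $\gamma>0$ is the smallest excess of a wedge.

Definition 2.2 also contains two classical settings. On a forest, the negative mutual information satisfies (F1) and (F3) with $\beta=0$, by the data processing inequality. If thresholding works on some graph, so that $D\le s$ on edges and $D\ge s+\gamma$ elsewhere, then clipping $D$ to $[s,s+\gamma]$ gives a $(0,\gamma)$-Fermat metric with $\lambda=s+\gamma$.

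#### 2.1.1 Comparison to the Minimum Triangle-Free Graph

MTG scans all pairs in increasing order of distance. It discards $ij$ exactly when, for some $z$, both $iz$ and $jz$ were scanned earlier. Apart from ties, its output is the relative neighborhood graph of Toussaint (1980).

**Proposition 2.4.** Let $G$ be connected. MTG returns $G$ from every Fermat metric for $G$ if and only if $G$ is bipartite.

The failure occurs in actual graphical models.

**Example 2.5.** Consider the zero-field Ising model on the cycle $1,2,3,4,5$, with $\tanh\theta_e=1/2$ on the edges $12,23,34,45$ and $\tanh\theta_{15}=3/16$. Two vertices have correlation $(x+y)/(1+xy)$, where $x,y$ are the products of $\tanh\theta_e$ along the two arcs between them. This gives:

| pairs | $12,23,34,45$ | $13,24,35$ | $15$ | $14,25$ |
|---|---|---|---|---|
| $259\,\rho_{ij}$ | $134$ | $76$ | $64$ | $56$ |

Each nonadjacent pair is less correlated than both edges of its unique geodesic, so $D=-\rho$ is a Fermat metric. The order within ties does not affect MTG, and distinct values are separated by a constant. Empirical correlations satisfy Hoeffding's inequality. However, $\rho_{13},\rho_{35}>\rho_{15}$, so MTG discards the true edge $15$ with probability tending to one. Hence Lemma 3.4 and Theorem 3.6 of Lu and Liu (2015) are false as stated.

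Their Assumption 3.5 concerns the *crucial gap*: the smallest value of $|D_e-D_{e'}|$ such that exchanging $D_e$ and $D_{e'}$ changes the output of MTG. We let $e,e'$ range over all vertex pairs, since MTG compares edges with non-edges. They require this gap to be at least of order $\sqrt{(\log d+\log n)/r_n}$, where $r_n$ is the rate in Assumption 3.3 below.

**Proposition 2.6.** Let $D$ be a Fermat metric for a connected triangle-free graph $G$ with $d\ge3$, and suppose MTG returns $G$ from $D$. Then the crucial gap is at most the smallest wedge excess $\gamma$. For the path with $D_{ij}=-2^{-|i-j|}$ and $d\ge4$, we have $\gamma=1/4$, while the crucial gap is at most $2^{1-\lfloor d/2\rfloor}$.

The three propositions are proved in Appendix A.

## 3 Method of Graph Estimation

### 3.1 Graph Estimation Algorithm

The algorithm maintains a set $A$ of accepted pairs and a set $R$ of rejected pairs. All other pairs are *undecided*. It first rejects the end pair of an open wedge, and then propagates that rejection along accepted edges.

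It uses a tolerance $\tau\ge0$ and a *wedge test*, which declares certain triples open. A test is *correct for $G$* if, among the wedges of $G$, it declares exactly the open ones to be open. Unless stated otherwise, the test declares $(i,v,j)$ open when $x_{\widehat D}(i,v,j)>\tau$.

---

**Algorithm 1** Fermat Propagation

**Input:** $\widehat D$, $\tau$, $\lambda$.

Set $A=\varnothing$ and $R=\{ij:\widehat D_{ij}\ge\lambda-\tau\}$.

**While** some pair is undecided:

1. Accept an undecided pair with the smallest value of $\widehat D$.
2. Apply the following rules to undecided pairs $ij$, in either orientation, until neither rule applies.
   - **(R1)** If $iv,vj\in A$ and the test declares $(i,v,j)$ open, reject $ij$.
   - **(R2)** If $iv\in A$, $vj\in R$ and $\widehat D_{vj}\le\widehat D_{ij}+\tau$, reject $ij$.

**Output:** $\widehat G=(V,A)$.

---

Rule (R1) is an additive form of the tolerance heuristic of Margolin et al. (2006), restricted to accepted edges. Rule (R2) borrows the idea of pruning by accepted neighbors from nearest-neighbor search (Arya and Mount, 1993; Fu et al., 2019), where variants with slack also appear (Peng et al., 2023). Here the witness $vj$ must itself have been rejected, which protects triangles. The slack favors rejection, which removes the need for a gap between distant pairs.

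### 3.2 Graph Estimation Consistency

We begin with a deterministic statement, proved in Appendix B.

**Lemma 3.1.** Suppose the input satisfies (F2) and (F3) for $G$, with $0\le\beta\le\tau<\gamma$. With any wedge test that is correct for $G$, Algorithm 1 returns $G$. If (F1) also holds, the default test is correct, and the running time is $O(d^2\log d+d|E|)$.

Lu and Liu (2015, Remark 3.2) observed that a Fermat metric cannot distinguish a triangle from a path on three vertices. The lemma shows that this is the only obstruction to identifiability.

**Corollary 3.2.** If two distinct connected graphs on $V$ have a common Fermat metric, then some triple is a closed wedge in one and an open wedge in the other.

*Proof.* Suppose not. The test that declares a triple open when it is an open wedge of either graph is then correct for both. By Proposition 2.3 and Lemma 3.1, one run with $\tau=0$ and $\lambda=\infty$ returns both graphs, a contradiction. □

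For random inputs we use the concentration hypothesis of Lu and Liu. It allows arbitrary dependence between the errors.

**Assumption 3.3.** For all pairs $ij$ and all $\epsilon>0$,
$$\mathbb P(|\widehat D_{ij}-D_{ij}|>\epsilon)\le C_1\exp(-C_2r_n\epsilon^2).\tag{3.1}$$

**Theorem 3.4 (Graph Recovery Consistency).** Let $G$ be any graph, let $D$ be $(\beta,\gamma)$-Fermat for $G$, and suppose $\delta=\gamma-\beta>0$.

1. If $\max_{ij}|\widehat D_{ij}-D_{ij}|\le\epsilon$ and $\beta+2\epsilon\le\tau<\gamma-2\epsilon$, then $\widehat G=G$.
2. Under Assumption 3.3, the choice $\tau=(\beta+\gamma)/2$ gives
$$\mathbb P(\widehat G\ne G)\le\frac{C_1d^2}{2}\exp\Big(-\frac{C_2r_n\delta^2}{16}\Big).$$
For fixed $C_1$, this tends to zero whenever $C_2r_n\delta^2-32\log d\to\infty$.
3. Under Assumption 3.3, let $\alpha\in(0,1)$ and $\epsilon_n=\sqrt{\log(C_1d^2/\alpha)/(C_2r_n)}$. The choice $\tau=\beta+2\epsilon_n$, which does not depend on $\gamma$, gives $\mathbb P(\widehat G\neq G)\le\alpha$ whenever $\delta>4\epsilon_n$.

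Parts 2 and 3 use (3.1) only for $\epsilon\le\delta/4$.

The proof is in Appendix C. In the setting of Lu and Liu we have $\beta=0$, so the tolerance in part 3 depends only on the noise level.

### 3.3 Sharpness of the Threshold

The condition $\beta<\gamma$ cannot be dropped. If $\beta\ge\gamma$ and $\lambda=\infty$, the distances $0,0,\gamma$ on three vertices are $(\beta,\gamma)$-Fermat for both a path and a triangle. The next theorem, proved in Appendix D, shows that the constant $32$ is also best possible.

**Theorem 3.5.** Fix $\xi>0$, and take $C_1=2$ and $\lambda=\infty$. Let $0\le\beta<\gamma$ and $r_n$ depend arbitrarily on $d$, subject to
$$C_2r_n(\gamma-\beta)^2\le(32-\xi)\log d.$$
For every possibly randomized procedure based on $\widehat D$, there are

- a connected graph $G$,
- a metric $D$ that is both Fermat and $(\beta,\gamma)$-Fermat for $G$, and
- a law of $\widehat D$ satisfying (3.1),

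for which the probability of recovering $G$ tends to zero as $d\to\infty$. If $\beta=0$ and $32$ is replaced by $16$, then $G$ can be taken triangle-free.

## 4 Graph Estimation Based on Fermat Metrics

Throughout this section we observe $n$ independent copies of $\boldsymbol X$, and we take $\lambda=0$ and $\tau=(\beta+\gamma)/2$.

### 4.1 Graph Estimation for Discrete Graphical Models

For $\boldsymbol X\in\{-1,1\}^d$, let $D_{ij}=-|\mathbb EX_iX_j|$, and let $\widehat D$ be its empirical version.

**Corollary 4.1.** If $D$ is $(\beta,\gamma)$-Fermat with $\beta<\gamma$, then $\mathbb P(\widehat G\ne G)\le d^2\exp(-n(\gamma-\beta)^2/32)$.

*Proof.* Hoeffding's inequality gives (3.1) with $C_1=2$, $C_2=1/2$ and $r_n=n$. Apply Theorem 3.4. □

The following family has arbitrary degrees and clique sizes, and its non-edges can be more correlated than some of its edges. Recall that a *block* is a bridge or a maximal 2-connected subgraph.

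**Proposition 4.2.** Consider a zero-field ferromagnetic Ising model in which every block is a clique or a cycle, and the coupling is constant within each block. If all edge correlations lie in $[a,1-a]$, where $a>0$, then $D$ is $(0,a^3/4)$-Fermat. Thus $O(a^{-6}\log d)$ samples suffice.

The proof is in Appendix E.

### 4.2 Graph Estimation for Nonparametric Graphical Models

We now take $D_{ij}=-I(X_i;X_j)$.

**Assumption 4.3.** The marginal distribution functions are continuous. Every bivariate copula has a density with values in $[\kappa_1,\kappa_2]\subset(0,\infty)$ that is $L$-Lipschitz for the supremum norm on $[0,1]^2$.

We use a histogram estimator with sample splitting. Let $m=\lfloor n/2\rfloor\ge1$ and $K=\lceil m^{1/4}\rceil$. Cut each coordinate axis at the order statistics of ranks $\lceil km/K\rceil$, $1\le k<K$, among the first $m$ observations. Let $\widehat I_{ij}$ be the empirical mutual information of the $K\times K$ table formed by the next $m$ observations.

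**Lemma 4.4.** Under Assumption 4.3, there is $c=c(\kappa_1,\kappa_2,L)>0$ such that
$$\mathbb P(|\widehat I_{ij}-I(X_i;X_j)|>\epsilon)\le7e^{-cn\epsilon^2}\qquad(0<\epsilon\le1).$$

The proof, in Appendix F, uses only standard tools. A bound of this form was obtained by Liu et al. (2012) for second-order Hölder densities on the unit square, under a boundary condition. Combining the lemma with Theorem 3.4 gives the following result.

**Theorem 4.5.** Suppose Assumption 4.3 holds and $D$ is $(\beta,\gamma)$-Fermat with $\beta<\gamma\le1$. There is $C=C(\kappa_1,\kappa_2,L)$ such that Algorithm 1 with input $-\widehat I$ recovers $G$ with probability at least $1-\alpha$ whenever
$$n\ge C(\gamma-\beta)^{-2}\log(d/\alpha).$$

The corresponding Theorem 4.9 of Lu and Liu assumes second-order smoothness, a boundary condition, and a crucial gap of order $\sqrt{\log d+\log n}/(n^2\log n)^{1/6}$. Theorem 4.5 needs only a local gap of order $\sqrt{\log d/n}$. This order cannot be improved, even by procedures that use the full sample.

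**Theorem 4.6.** There are absolute positive constants $\kappa_1,\kappa_2,L,\gamma_0,c$ with the following property. Let $d\ge128$, $0<\gamma\le\gamma_0$ and $n\le c\gamma^{-2}\log d$. Every graph estimator fails with probability at least $1/2$ on some distribution that satisfies Assumption 4.3, has a triangle-free graph, and has a $(0,\gamma)$-Fermat negative mutual information.

The proof is in Appendix G.

## 5 Conclusion

A Fermat metric determines a connected graph once triangles can be told apart from open wedges. When their excesses are separated by $\delta$, Algorithm 1 recovers the graph at the sharp threshold $C_2r_n\delta^2=32\log d$. This constant is exact for procedures based on $\widehat D$ under (3.1). For the triangle-free subclass we have shown that the constant lies between $16$ and $32$, and we leave its exact value open.

## A Proofs for Section 2

*Proof of Proposition 2.3.* Let $v_0,\ldots,v_m$ be a geodesic, and let $a<b$ with $(a,b)\ne(0,m)$. Any geodesic from $v_a$ to $v_b$ can replace the corresponding segment. Hence $\mathrm{Path}(v_a,v_b)\subset\mathrm{Path}(v_0,v_m)$, and all vertices of such a geodesic have graph distance in $[a,b]$ from $v_0$. So $\mathrm{Path}(v_a,v_b)$ omits $v_0v_1$ if $a>0$, and omits $v_{m-1}v_m$ if $b<m$. Therefore
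$$D_{v_av_b}<D_{v_0v_m}.\tag{A.1}$$
Open wedges are geodesics, geodesics are induced, and subpaths of geodesics are geodesics. Both claims follow. □

*Proof of Proposition 2.4.* By (A.1), MTG discards every non-edge, with any interior vertex of a geodesic as the witness.

Suppose $G$ is bipartite, $ij\in E$ and $z\notin\{i,j\}$. The graph distances from $z$ to $i$ and to $j$ differ by one. So $ij$ lies on a geodesic from $z$ to one of them, and (A.1) gives $D_{ij}<\max(D_{iz},D_{jz})$. Thus MTG keeps $ij$.

If $G$ is not bipartite, some edge $ij$ has both ends at the same distance from some vertex $z$. Give $ij$ weight $|E|$ and all other edges weight one. Let $D_{uv}$ be the total weight of $\mathrm{Path}(u,v)$. This is a Fermat metric. The edge $ij$ lies in neither $\mathrm{Path}(z,i)$ nor $\mathrm{Path}(z,j)$. Hence $D_{zi},D_{zj}<|E|=D_{ij}$, and MTG discards $ij$. □

*Proof of Proposition 2.6.* Take a wedge $(i,v,j)$ of excess $\gamma$, labeled so that $D_{iv}\ge D_{vj}$. Exchanging $D_{iv}$ and $D_{ij}$ makes $iv$ the strictly largest pair in this triple. MTG then discards $iv$, so the crucial gap is at most $\gamma$.

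For the path, put $k=\lfloor d/2\rfloor-1$ and exchange $D_{1d}$ with $D_{1,k+1}$. They differ by less than $2^{-k}$. For every $1<z<d$, one of the pairs $1z,zd$ has graph distance greater than $k$. Its value is unchanged and exceeds the new value $-2^{-k}$ of $D_{1d}$. So MTG now keeps the non-edge $1d$. □

## B Proof of Lemma 3.1

Write $D$ for the input. We show that $A\subset E$ and $R\cap E=\varnothing$ throughout the run. Since every pair is eventually decided, this implies $\widehat G=G$.

The invariant holds initially, because every edge has $D_{ij}\le\lambda-\gamma$ and $\tau<\gamma$. (If $\lambda=\infty$, then $R$ is initially empty.) Assume that it holds before a given decision.

*Rejections are correct.* If (R1) applies, then $(i,v,j)$ is a wedge of $G$. The test is correct, so $ij\notin E$. If (R2) applies and $ij\in E$, then $(v,i,j)$ is an open wedge. By (F2), $D_{vj}\ge D_{ij}+\gamma>D_{ij}+\tau$, contradicting the condition in (R2).

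*Acceptances are correct.* When step 1 selects a pair $ij$, neither rule applies to any undecided pair. This is also true in the first iteration, since $A$ is then empty. Suppose $ij\notin E$. It was not rejected initially, so $D_{ij}<\lambda-\beta$. Let $i=v_0,\ldots,v_m=j$, with $m\ge2$, be the path given by (F3).

Every edge $f$ of this path belongs to an open wedge $(v_a,v_{a+1},v_{a+2})$. By (F2) and (F3),
$$D_f\le D_{v_av_{a+2}}-\gamma\le D_{ij}+\beta-\gamma<D_{ij}.$$
As $ij$ is the smallest undecided pair, $f$ has been decided. By the invariant, $f\in A$.

For $a\le m-2$, the pair $v_aj$ is a non-edge, so it is not in $A$. If $v_{m-2}j$ were undecided, (R1) would apply to it. Hence $v_{m-2}j\in R$. Now let $a<m-2$ and suppose $v_{a+1}j\in R$. We have $v_av_{a+1}\in A$ and $D_{v_{a+1}j}\le D_{v_aj}+\tau$ by (F3). If $v_aj$ were undecided, (R2) would apply to it. Hence $v_aj\in R$. Downward induction gives $ij\in R$, a contradiction.

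Under (F1) and (F2), the default test is correct because $\beta\le\tau<\gamma$.

For the running time, sort the pairs once and keep a queue of newly decided pairs. An instance of a rule needs to be examined only when one of its two premises is decided. A newly accepted pair lies in $d-2$ triples. A newly rejected pair $vj$ can serve as a premise only together with an accepted edge at $v$ or $j$, and $\sum_{vj}(\deg v+\deg j)\le2d|E|$. The total cost is $O(d^2\log d+d|E|)$. □

## C Proof of Theorem 3.4

If every entry changes by at most $\epsilon$, then every excess and every difference of two entries changes by at most $2\epsilon$. Edges satisfy $\widehat D_{ij}\le\lambda-(\gamma-2\epsilon)$. Also, $\widehat D_{ij}<\lambda-(\beta+2\epsilon)$ implies $D_{ij}<\lambda-\beta$, so the paths in (F3) can be reused. Thus $\widehat D$ is $(\beta+2\epsilon,\gamma-2\epsilon)$-Fermat for $G$, and Lemma 3.1 gives part 1.

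For $\tau=(\beta+\gamma)/2$, part 1 shows that failure requires an error of at least $\delta/4$ in some entry. Letting $\epsilon\uparrow\delta/4$ in (3.1) bounds the probability of this, for a given entry, by $C_1\exp(-C_2r_n\delta^2/16)$. A union bound gives part 2.

For part 3, a union bound shows that all errors are at most $\epsilon_n$ with probability at least $1-\alpha$. Apply part 1. □

## D Proof of Theorem 3.5

Put $\delta=\gamma-\beta$. We build a family of graphs from gadgets, each of which has two states.

A *triangle gadget* on $a,b,c$ always has the edges $ab,bc$. It has the edge $ac$ only in state 1. Its base values are:

| state | $ab,\ bc$ | $ac$ |
|---|---|---|
| 0 | $0$ | $\gamma$ |
| 1 | $\delta/2$ | $\gamma-\delta/2$ |

A *square gadget* on $a,b,c,e$, used only when $\beta=0$, always has the edges $ab,bc,ce$. It has the edge $ae$ only in state 1. Its base values are:

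| state | $ab,\ bc,\ ce$ | $ac,\ be$ | $ae$ |
|---|---|---|---|
| 0 | $0$ | $\gamma$ | $\gamma$ |
| 1 | $0$ | $3\gamma/2$ | $\gamma/2$ |

In each gadget and each state, open wedges have excess at least $\gamma$, closed wedges have excess at most $\beta$, and the values are weakly increasing under inclusion of the sets $\mathrm{Path}$. The two states differ by at most $\delta/2$ in every entry.

**The graphs.** By Ruzsa and Szemerédi (1978), using the construction of Behrend (1946), there are graphs on $d$ vertices with $d^{2-o(1)}$ edges in which every edge lies in exactly one triangle. For the first claim, replace each of the $M=d^{2-o(1)}$ triangles of such a graph by a triangle gadget. For the second claim, take $M=\lfloor d/4\rfloor$ vertex-disjoint square gadgets.

In both cases the connected components do not depend on the states. Join the components by a fixed minimal set of additional edges, which are then bridges. This gives distinct connected graphs $G_\sigma$, $\sigma\in\{0,1\}^M$.

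Every triangle of $G_\sigma$ is a triangle gadget in state 1. Every geodesic between two vertices of a gadget stays in that gadget. For a triangle gadget, this is because $b$ is the only common neighbor of $a$ and $c$. For a square gadget, it is because a path that leaves by a bridge cannot return.

**The metrics.** Let $B^\sigma$ take the tabulated values on gadget pairs, the value $0$ on the added bridges, and the value $3\gamma$ on all other pairs. All edges have value at most $\gamma$. By the preceding paragraph, all open wedges have excess at least $\gamma$, and all closed wedges have excess at most $\beta$.

Moreover, $\mathrm{Path}(u,v)\subsetneq\mathrm{Path}(i,j)$ implies $B^\sigma_{uv}\le B^\sigma_{ij}$. Indeed, $ij$ is then a non-edge, so either it has the maximal value $3\gamma$, or both pairs lie in one gadget.

For $\eta>0$, set
$$D^\sigma_{uv}=B^\sigma_{uv}+\eta d^{-2}|\mathrm{Path}(u,v)|.$$
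This is a Fermat metric for $G_\sigma$. The added term leaves the excess of closed wedges unchanged and increases that of open wedges. By Proposition 2.3, $D^\sigma$ is therefore $(\beta,\gamma)$-Fermat.

**The noise.** Let $p=\exp(-C_2r_n\delta^2/16)$, and *mask* each gadget independently with probability $p$. On a masked gadget, let $\widehat D$ be the average of the two rows of its table. Elsewhere let $\widehat D=B^\sigma$. The error of an entry is at most $\delta/4+\eta$ if it is masked, and at most $\eta$ otherwise. Choose $\eta$ so small that
$$2e^{-C_2r_n\eta^2}\ge1\qquad\text{and}\qquad 2e^{-C_2r_n(\delta/4+\eta)^2}\ge p.$$
Then (3.1) holds with $C_1=2$. The first inequality covers $\epsilon<\eta$, the second covers $\eta\le\epsilon<\delta/4+\eta$, and for larger $\epsilon$ the probability is zero.

**The bound.** Draw $\sigma$ uniformly. The set of masked gadgets and the states of the other gadgets determine $\widehat D$. Given these, the masked states are still uniform. If $N$ is the number of masked gadgets, the average success probability of any procedure is thus at most
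$$\mathbb E\,2^{-N}=(1-p/2)^M\le e^{-pM/2}.$$
In the first case $p\ge d^{-2+\xi/16}$, and in the second $p\ge d^{-1+\xi/16}$. In both cases $pM\to\infty$. □

## E Proof of Proposition 4.2

Without an external field, the families $\{X_uX_v: uv\text{ an edge of a block}\}$ are independent across blocks, and each has the law it would have in the isolated block. So the correlation between the ends of a geodesic is the product of the correlations across its segments in the successive blocks.

Within a clique all correlations are equal. Every triangle lies in a clique block, so (F1) holds with $\beta=0$. Within a cycle of length $\ell\ge4$, with $t=\tanh\theta$, the correlation at distance $k$ is
$$\rho_k=\frac{t^k+t^{\ell-k}}{1+t^\ell},$$
which decreases for $0\le k\le\ell/2$. Hence geodesics satisfy (F3) with $\beta=0$. Pairs in different components have $D_{ij}=0=\lambda$ and need no path.

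It remains to check (F2). Edges have $D_{ij}\le-a$. A wedge whose edges lie in different blocks, with correlations $\rho\le\rho'$, has excess $\rho(1-\rho')\ge a^2$. In a cycle, $t\le\rho_1\le2t$, so $a/2\le t\le1-a$. A wedge inside it has excess
$$\rho_1-\rho_2=\frac{t(1-t)(1-t^{\ell-3})}{1+t^\ell}\ge\frac{t(1-t)^2}{2}\ge\frac{a^3}{4}.\qquad\square$$

## F Proof of Lemma 4.4

We may assume that the two marginals are uniform, with joint density $g$ and mutual information $I=\int g\log g$. Fix $1\le z\le m$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that an empirical distribution function satisfies $\mathbb P(\|F_m-F\|_\infty>s)\le2e^{-2ms^2}$. So, with probability at least $1-4e^{-z}$, all bins on both axes have width at most
$$w=1/K+1/m+\sqrt{2z/m}.$$
The widths are almost surely positive. Condition on a first half of the sample with these properties.

Let $p_{ab}$ be the cell probabilities, and let $\bar g_{ab}=p_{ab}/(p_{a\cdot}p_{\cdot b})\in[\kappa_1,\kappa_2]$ be the average of $g$ over a cell. The mutual information of the table is $\bar I=\sum p_{ab}\log\bar g_{ab}$. Using $\log x\le x-1$,
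$$0\le I-\bar I=\int g\log\frac g{\bar g}\le\int\frac{(g-\bar g)^2}{\bar g}\le\frac{L^2w^2}{\kappa_1}.$$

For the empirical cell frequencies $\widehat p$ of the second half,
$$\widehat I-\bar I=\sum_{a,b}(\widehat p_{ab}-p_{ab})\log\bar g_{ab}+\mathrm{KL}(\widehat p\|p)-\mathrm{KL}(\widehat p_{\rm row}\|p_{\rm row})-\mathrm{KL}(\widehat p_{\rm col}\|p_{\rm col}).$$
By Hoeffding's inequality, the sum has absolute value at most $\log(\kappa_2/\kappa_1)\sqrt{z/(2m)}$, except with probability $2e^{-z}$. By data processing, the last three terms together have absolute value at most $\mathrm{KL}(\widehat p\|p)$.

Agrawal (2020, Theorem I.3) proves that, for $m$ samples on $k$ symbols and $0\le s<m$,
$$\mathbb E\exp\{s\,\mathrm{KL}(\widehat p\|p)\}\le(1-s/m)^{-(k-1)}.$$
Taking $s=m/2$ gives $\mathrm{KL}(\widehat p\|p)\le2(K^2\log2+z)/m$, except with probability $e^{-z}$.

Since $\sqrt m\le K^2\le4\sqrt m$ and $1\le z\le m$, these bounds combine to
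$$\mathbb P\big(|\widehat I-I|>C\sqrt{z/m}\big)\le7e^{-z}$$
for some $C=C(\kappa_1,\kappa_2,L)\ge1$. This is trivially true for $0<z<1$ as well. Take $z=m\epsilon^2/C^2$ and use $m\ge n/3$. □

## G Proof of Theorem 4.6

We construct a model in which adding an edge of strength $t$ creates a gap of order $t$, at a Kullback–Leibler cost of order $t^2$.

**Step 1: a family on eight variables.** Take vertices $i,j$ joined by three paths $i,v_r,u_r,j$, for $r=1,2,3$. Give the edges $iv_r$ and $u_rj$ the weight $a\in J=[0.49,0.51]$. Give the edges $v_ru_r$ a small weight $b>0$, and give the pair $ij$ the weight $t\in[0,1/2]$. Denoting the weights by $w_{kl}$, consider the density on $[-1,1]^8$ proportional to
$$\prod_{kl}\{1+w_{kl}\psi_\eta(x_k)\psi_\eta(x_l)\}.$$
Here $\psi_0=\mathrm{sign}$, and for $\eta>0$, $\psi_\eta(x)$ is $x/\eta$ clipped to $[-1,1]$. The graph of this density consists of the pairs of positive weight. It is bipartite, and it contains $ij$ exactly when $t>0$.

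Write $v=v_1$, $u=u_1$, $v'=v_2$ and $u'=u_2$. By permuting the paths and exchanging the two sides, every pair is equivalent to one of $iv,\ vv',\ vu,\ vj,\ ij,\ vu'$.

**Step 2: the case $\eta=0$.** The signs form a zero-field Ising model, and the magnitudes are independent of the signs and of each other. Thus $I_{kl}:=I(X_k;X_l)=\phi(\rho_{kl})$, where $\rho_{kl}$ is the correlation of the signs and
$$\phi(\rho)=\tfrac12\{(1+\rho)\log(1+\rho)+(1-\rho)\log(1-\rho)\}.$$
Note that $\phi'>0$ on $(0,1)$.

At $b=t=0$ the model consists of two independent stars, with correlations $\rho^0$. At $t=0$, for $k$ in the star of $i$ and $l$ in the star of $j$, expanding the product gives $\rho_{kl}=b\sum_r\rho^0_{kv_r}\rho^0_{u_rl}+O(b^2)$. Hence, uniformly in $a\in J$,
$$\begin{aligned}
\rho_{iv}&=a+O(b),&\rho_{vv'}&=a^2+O(b),&\rho_{vu}&=(1+2a^4)b+O(b^2),\\
\rho_{vj}&=(a+2a^3)b+O(b^2),&\rho_{ij}&=3a^2b+O(b^2),&\rho_{vu'}&=(2a^2+a^4)b+O(b^2).
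\end{aligned}$$
Also, at $t=0$,
$$\rho_{ij}-\rho_{vj}=a(1-a)(2a-1)b+O(b^2),$$
$$\partial_t(\rho_{ij}-\rho_{vj})=1-\rho_{ij}^2-\rho_{iv}+\rho_{ij}\rho_{vj}=1-a+O(b).$$

Put $f_\eta(a,t)=I_{ij}-I_{vj}$. We can fix $b>0$ so small that three properties hold at $\eta=t=0$. First, for all $a\in J$,
$$I_{iv}>I_{vv'}>I_{vu}>\max(I_{vj},I_{ij}),\qquad\min(I_{vj},I_{ij})>I_{vu'}>0.\tag{G.1}$$
Second, $f_0(0.49,0)<0<f_0(0.51,0)$. Third, $\partial_tf_0(a,0)>0$ at every zero of $f_0(\cdot,0)$. The last property holds because $\rho_{ij}=\rho_{vj}>0$ at such a zero, so that $\partial_tf_0=\phi'(\rho_{ij})\,\partial_t(\rho_{ij}-\rho_{vj})$.

**Step 3: smoothing.** The densities are uniformly bounded above and away from zero, and their $t$-derivatives are uniformly bounded. By dominated convergence, $I_{kl}$ and $\partial_tI_{kl}$ are jointly continuous in $(\eta,a,t)$, including at $\eta=0$.

For small $\eta>0$, therefore, (G.1) persists on $J$, and $f_\eta(\cdot,0)$ has a zero $a_\eta\in J$. Every limit point of $a_\eta$ as $\eta\to0$ is a zero of $f_0(\cdot,0)$. So $\partial_tf_\eta(a_\eta,0)>0$ for small $\eta$. Fix such an $\eta$, and set $a=a_\eta$.

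There are now constants $c_0>0$ and $t_0\in(0,1/2]$ such that, for $0\le t\le t_0$, every inequality in (G.1) has margin at least $c_0$, and $I_{ij}-I_{vj}\ge c_0t$. At $t=0$ we have $I_{ij}=I_{vj}$. Call the resulting law $Q_t$.

Its density is Lipschitz and bounded above and away from zero, uniformly in $t$. The same holds for its marginal densities, so the quantile functions are Lipschitz. Consequently Assumption 4.3 holds with absolute constants.

**Step 4: the Fermat conditions.** Let $\gamma\le\gamma_0:=c_0t_0$ and $t=\gamma/c_0$. We check that $-I$ is $(0,\gamma)$-Fermat under both $Q_0$ and $Q_t$.

Condition (F1) is vacuous. Every edge has mutual information at least $c_0\ge\gamma$. Up to symmetry, the wedges are $(v,i,v')$, $(i,v,u)$ and, under $Q_t$ only, $(v,i,j)$. The first two have excess at least $c_0$, by (G.1) and $I_{iu}=I_{vj}$. The third has excess $I_{ij}-I_{vj}\ge\gamma$. This proves (F2), and it proves (F3) for pairs at distance two.

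For the pair $vu'$, the path $v,i,v',u'$ satisfies (F3) by (G.1). For the pair $ij$ under $Q_0$, the path $i,v,u,j$ satisfies (F3) by (G.1) and $I_{ij}=I_{vj}=I_{iu}$.

**Step 5: Fano's inequality.** With $W=\psi_\eta(X_i)\psi_\eta(X_j)$, we have $dQ_t/dQ_0=(1+tW)/(1+t\,\mathbb E_{Q_0}W)$. This ratio is within $4t$ of one, so $\mathrm{KL}(Q_t\|Q_0)\le\chi^2(Q_t\|Q_0)\le16t^2$.

Let $P_0$ consist of $M=\lfloor d/8\rfloor$ independent copies of $Q_0$, with any remaining coordinates independent and uniform. Let $P_k$ replace the $k$-th copy by $Q_t$. Pairs in different components have $D=0=\lambda$. Hence $P_1,\ldots,P_M$ all belong to the stated class, and their graphs are distinct. By Fano's inequality, the average error probability of any estimator is at least
$$1-\frac{16n\gamma^2/c_0^2+\log2}{\log M}.$$
Since $M\ge16$, this is at least $1/2$ when $n\le c\gamma^{-2}\log d$ and $c$ is small enough. □
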